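\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\nx}{{\circ}}
\newcommand{\pv}{{\bullet}}
\newcommand{\wn}{\widehat{\circ}}
\newcommand{\dyn}{\widehat{\circ}\,\square}
\newcommand{\fin}{\mathsf{F}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\Tr}{\mathbin{\mathsf{T}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\vb}{\mathit{beg}}
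\newcommand{\ve}{\mathit{end}}
\newcommand{\vi}{\mathit{ini}}
\newcommand{\vl}{\mathit{lst}}

\title{A Linear-Size Normal Form for Temporal Answer Set Programming\\ on Finite and Infinite Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cabalar, Kaminski, Schaub and Schuhmann showed that, on finite traces, every formula of Temporal Equilibrium Logic reduces to a program of initial, dynamic and final rules. The known normal forms for infinite traces also use fulfillment rules, which nest global operators. We show that these rules are not needed to preserve temporal stable models. Using auxiliary atoms, every formula translates into a linear-size program of initial, dynamic and final rules, all but one of them present-centered. On finite traces, the program can replace the formula in every context. On infinite traces, it can do so in every static context, which allows for arbitrary facts, choices and temporal integrity constraints. We also characterize the formulas for which some program works in every context on infinite traces, and give a linear-size program for each of them. If a single fulfillment rule is admitted, linear size suffices for all formulas and all contexts.
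\end{abstract}

\section{Introduction}

Dynamic domains are usually modeled in Answer Set Programming (ASP) by rules that relate each state to its predecessor. Temporal Equilibrium Logic (TEL; Aguado et al.\ 2023) offers a richer language, since it gives a stable model semantics to all formulas of Linear Temporal Logic (LTL). Normal forms connect the two. The simplest one is due to Cabalar et al.\ (2018, Theorem~2): on \emph{finite} traces, each formula is strongly equivalent, modulo auxiliary atoms, to a program of initial, dynamic and final rules. Each such rule inspects at most two adjacent states, so time stamps turn it into ordinary ASP rules.

For infinite traces, the normal form of Cabalar (2010) also contains \emph{fulfillment rules}
\[
\square(\square p\to q)\qquad\text{and}\qquad\square(p\to\Diamond q),
\]
and so does the joint treatment of both kinds of traces by Aguado et al.\ (2023). With time stamps, these become rules with infinite bodies or heads. Other work has adapted the reduction to metric operators with bounded intervals (Di\'eguez et al.\ 2026), or has translated restricted classes of programs into LTL (Cabalar et al.\ 2023; Eiter and Sold\`a 2025). Fulfillment rules may well appear unavoidable. The models of a program without them are closed under limits, whereas those of $\Diamond a$ are not. Hence no translation can avoid them if it preserves the models of the underlying monotonic logic, as Tseitin-style reductions do.

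We show that they can be avoided when the aim is to preserve \emph{stable} models. Our translation produces one program of linear size for traces of all lengths, and improves the theorem of Cabalar et al.\ (2018) in two ways. First, it drops the assumption of finiteness. The infinite stable models are preserved, even after adding arbitrary facts, choices, rules about single states and temporal integrity constraints. Second, it keeps the full conclusion of that theorem on finite traces with a smaller class of programs. Only one rule derives information about an earlier state, regardless of the input formula.

We also determine how far such a result can go. The one backward rule cannot be dropped, and the admissible contexts on infinite traces cannot be enlarged even by one inertia rule. Strong equivalence on infinite traces is attainable exactly for the formulas that we call limit closed, and then at linear size. For all other formulas, one fulfillment rule $\square\Diamond q$ is enough.

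The construction uses several known ideas: the automata for TEL of Cabalar and Demri (2011), the saturation technique of Eiter and Gottlob (1995), the Ramsey argument of B\"uchi (1962), and ranks as certificates of rejection (Klarlund 1991; Kupferman and Vardi 2001). Used directly, ranks require exponentially many atoms per time point. We record them only at sparse time points, spread each record along the trace, and let the minimality of stable models verify it.

We first recall the logic and fix the automata we need. Then we state the normal form, present the translation, and examine arbitrary contexts. All proofs are in the appendix.

\section{Temporal Equilibrium Logic on Finite and Infinite Traces}

We follow the conventions of Cabalar et al.\ (2018). Fix a countably infinite alphabet $\At$. Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to$, the past operators $\pv,\Si,\Tr$ and the future operators $\nx,\U,\R$. We abbreviate
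\[
\neg\varphi=\varphi\to\bot,\quad \top=\neg\bot,\quad \square\varphi=\bot\R\varphi,\quad \Diamond\varphi=\top\U\varphi,\quad \fin=\neg\nx\top,\quad \wn\varphi=\nx\varphi\vee\fin .
\]
We write $\At_\varphi$ for the set of atoms of $\varphi$ and $|\varphi|$ for its number of distinct subformulas. A theory is a possibly infinite set of formulas.

A \emph{trace} $\bT$ of length $\lambda\le\omega$ assigns a set of atoms $T_i$ to each \emph{time point}, that is, to each natural number $i\le\lambda$. Inclusion $\le$ and union of traces of equal length are taken pointwise. An \emph{HT-trace} is a pair $\tup{\bH,\bT}$ with $\bH\le\bT$. It is \emph{total} if $\bH=\bT$, and is then identified with $\bT$.

\begin{definition}[Satisfaction]
Let $M=\tup{\bH,\bT}$, and let $i,j,k$ range over its time points. The connectives $\bot,\wedge,\vee$ are read classically, and
\begin{enumerate}
\item $M,k\models a$ iff $a\in H_k$;
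\item $M,k\models\varphi\to\psi$ iff $M',k\models\varphi$ implies $M',k\models\psi$ for both $M'=M$ and $M'=\tup{\bT,\bT}$;
\item $M,k\models\nx\varphi$ iff $k<\lambda$ and $M,k+1\models\varphi$;
\item $M,k\models\varphi\U\psi$ iff for some $j\ge k$, $M,j\models\psi$ and $M,i\models\varphi$ for all $i$ with $k\le i<j$;
\item $M,k\models\varphi\R\psi$ iff for all $j\ge k$, $M,j\models\psi$ or $M,i\models\varphi$ for some $i$ with $k\le i<j$.
\end{enumerate}
The clauses for $\pv,\Si,\Tr$ are the mirror images of the last three. In particular, $\pv\varphi$ fails at $0$.
\end{definition}

A \emph{model} of a theory satisfies all its formulas at $0$. Satisfaction is \emph{persistent}: $\tup{\bH,\bT},k\models\varphi$ implies $\bT,k\models\varphi$ (Cabalar et al.\ 2018, Proposition~1). Hence the truth of a negation depends only on $\bT$. On total traces, satisfaction is that of LTL.

\begin{definition}[Temporal stable model]
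A trace $\bT$ is a \emph{(temporal) stable model} of $\Gamma$ if it is a model of $\Gamma$ and no $\tup{\bH,\bT}$ with $\bH<\bT$ is one.
\end{definition}

We access formulas through automata. A \emph{succinct automaton} has state set $\{0,1\}^m$ and the zero vector as initial state. Its transition relation and two sets of states, $\Fin$ and $\Acc$, are given by Boolean circuits. Its size is the number of inputs and gates of these circuits. A \emph{run} $q_0=0,q_1,\dots$ moves from $q_i$ to $q_{i+1}$ on the letter at time point $i$. For finite $\lambda$ it accepts if $q_{\lambda+1}\in\Fin$, and for $\lambda=\omega$ if it visits $\Acc$ infinitely often. The next lemma puts standard constructions (Vardi and Wolper 1994; Cabalar and Demri 2011) in the form we need.

\begin{lemma}\label{lem:aut}
From $\varphi$ one can compute in polynomial time succinct automata $\fA$ and $\fB$ of size $O(|\varphi|)$, reading only atoms in $\At_\varphi$, such that for traces of any length:
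\begin{enumerate}
\item[(a)] $\fA$ has exactly one accepting run on $\bT$ if $\bT$ is a model of $\varphi$, and none otherwise;
\item[(b)] $\fB$ accepts $\tup{\bH,\bT}$ iff it is a model of $\varphi$ and $\bH$ differs from $\bT$ on $\At_\varphi$.
\end{enumerate}
\end{lemma}

\section{Temporal Logic Programs without Fulfillment Rules}

Our target language is a fragment of the programs of Cabalar et al.\ (2018).

\begin{definition}[Temporal rule and program]
The \emph{regular literals} are $a$ and $\neg a$ for atoms $a$. The \emph{temporal literals} also include $\pv a$ and $\neg\pv a$. \emph{Initial}, \emph{dynamic} and \emph{final rules} have the respective forms
\[
B\to A,\qquad \dyn(B\to A),\qquad \square(\fin\to(B\to A)),
\]
where the body $B$ is a conjunction and the head $A$ a disjunction of literals, possibly empty. The literals are temporal in dynamic rules and regular otherwise. A \emph{program} is a finite set of rules. A rule is \emph{present-centered} if its head literals are regular.

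We call a program \emph{lean} if each rule has at most three literals, negated literals occur only in rules with an empty head, and all rules are present-centered except for one of the form $\dyn(p\to\pv q)$.
\end{definition}

Within programs, $\square(B\to A)$ stands for the corresponding initial and dynamic rule together. Final rules are vacuous on infinite traces. As an example, consider the program
\begin{equation}\label{eq:ex}
\square(\to a\vee\neg a),\qquad \square(a\to d),\qquad \dyn(d\to\pv d),\qquad \square(\neg d\to\bot).
\end{equation}
An infinite chain of supports does not justify an atom (cf.\ Fages 1994). So the infinite stable models of \eqref{eq:ex} have $d$ everywhere and $a$ infinitely often. Minimality can thus impose an eventuality on $\bT$. The difficulty lies with eventualities that concern $\bH$, as in
\begin{equation}\label{eq:run}
\square a\to b .
\end{equation}
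If $a$ always holds in $\bT$, then $\bH$ may omit $b$ at time $0$ only by omitting $a$ at some time, however late.

\begin{definition}[Faithfulness]
A \emph{program for} $\varphi$ is a program over $\At_\varphi$ and \emph{auxiliary} atoms outside $\At$. A \emph{context} is a theory over $\At$. A program $P$ for $\varphi$ is \emph{faithful} for context $\Gamma$ at length $\lambda$ if deleting the auxiliary atoms maps the stable models of $P\cup\Gamma$ of length $\lambda$ onto those of $\{\varphi\}\cup\Gamma$. It is \emph{bijectively faithful} if this map is also injective.
\end{definition}

Faithfulness for all contexts is strong equivalence modulo auxiliary atoms.

\begin{definition}[Static context]
A formula is \emph{static} if all its temporal operators lie in the scope of a negation. A context is \emph{static} if each of its members is a static formula preceded by a possibly empty sequence of the operators $\nx$, $\wn$ and $\square$.
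\end{definition}

A static context may contain any set of facts $\nx^i a$, choices $\square(a\vee\neg a)$, and constraints $\neg\psi$ with arbitrary $\psi$. It may also contain any rule in which $\pv$ occurs only under negation. Faithfulness for static contexts therefore includes the temporal version of uniform equivalence (Eiter and Fink 2003). Our main result is the following.

\begin{theorem}[Normal form]\label{thm:main}
From any temporal formula $\varphi$ one can compute in polynomial time a lean program $P_\varphi$ for $\varphi$ with $O(|\varphi|)$ rules such that:
\begin{enumerate}
\item[(i)] at every finite length, the models of $P_\varphi$ restricted to $\At$ are exactly the models of $\varphi$, and $P_\varphi$ is bijectively faithful for every context;
\item[(ii)] at length $\omega$, $P_\varphi$ is faithful for every static context.
\end{enumerate}
In particular, $P_\varphi$ and $\varphi$ have the same finite and infinite stable models, up to auxiliary atoms.
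\end{theorem}

Item (i) contains the normal form theorem of Cabalar et al.\ (2018). We obtain $P_\varphi$ in two steps. The first one lets us describe programs by circuits. Below, $[\cdot]$ is the truth value of a condition, and circuits receive $H_i$ and $T_i$ as bit vectors over $\At_\varphi$.

\begin{definition}[Checker]
A \emph{checker} $K$ consists of Boolean circuits $\alpha$ and $\beta$ with binary gates. A \emph{guess} for a trace $\bT$ over $\At$ of length $\lambda$ is a sequence $g$ of bit vectors such that, with $g_{-1}=0$,
\[
\alpha(g_{i-1},g_i,T_i,[i=0],[i=\lambda])=1\quad\text{at all time points } i .
\]
Given $g$ and $\bH\le\bT$, an \emph{episode} is a nonempty, possibly infinite interval $J$ of time points together with bit vectors $(x_i)_{i\in J}$ such that, with $x_{\min J-1}=0$,
\[
\beta(x_{i-1},x_i,g_i,H_i,T_i,[i=0],[i=\lambda],[i=\min J],[i=\max J])=1\quad\text{for all } i\in J .
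\]
The last argument is always $0$ if $J$ is infinite. A \emph{challenge} for $\bH$ is a set of episodes with pairwise disjoint intervals, outside of which $\bH$ and $\bT$ agree on $\At_\varphi$.
\end{definition}

A guess will be part of a stable model, and a nonempty challenge will refute its minimality.

\begin{definition}[Translation of a checker]
Let $U$ contain a variable for each bit $\gamma$ of $g_i$, a copy $\hat\gamma$ for the same bit of $g_{i-1}$, variables $t_a$ for $a\in\At_\varphi$, variables $\vi$ and $\vl$ for $[i=0]$ and $[i=\lambda]$, and the gates of $\alpha$. Let $V$ contain a variable for each bit $\xi$ of $x_i$, a copy $\hat\xi$ for the same bit of $x_{i-1}$, variables $h_a$ for $a\in\At_\varphi$, variables $\vb$ and $\ve$ for the last two arguments of $\beta$, and the gates of $\beta$. The output gates are also called $\alpha$ and $\beta$.

The auxiliary atoms are $s$ and $w^0,w^1$ for $w\in U\cup V$. Program $P(K)$ has the following rules, for all $w\in U\cup V$, $u\in U$, $v\in V$, $a\in\At_\varphi$, $d,d'\in\{0,1\}$, all bits $\gamma,\xi$, and all gates $o=\mathit{op}(w_1,w_2)$:
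\begin{align}
&\square(\to w^0\vee w^1),\quad \square(u^0\wedge u^1\to\bot) \tag{R1}\\
&\square(v^0\wedge v^1\to s),\quad \square(s\to v^d),\quad \square(\neg s\to\bot) \tag{R2}\\
&\square(t_a^0\wedge a\to\bot),\quad \square(t_a^1\wedge\neg a\to\bot) \tag{R3}\\
&\to\vi^1,\quad \dyn(\to\vi^0),\quad \square(\fin\to(\to\vl^1)),\quad \dyn(\pv\vl^1\to\bot) \tag{R4}\\
&\to\hat\gamma^0,\quad \dyn(\pv\gamma^d\to\hat\gamma^d) \tag{R5}\\
&\square(w_1^d\wedge w_2^{d'}\to o^{\mathit{op}(d,d')}),\quad \square(\alpha^0\to\bot),\quad \square(\beta^0\to s) \tag{R6}\\
&\square(a\to h_a^1),\quad \square(t_a^0\to h_a^0),\quad \square(h_a^1\wedge t_a^1\to a) \tag{R7}\\
&\square(\vb^1\to\hat\xi^0),\quad \dyn(\vb^0\wedge\pv\xi^d\to\hat\xi^d) \tag{R8}\\
&\to\vb^1,\quad \square(\fin\to(\to\ve^1)),\quad \dyn(\pv\ve^1\to\vb^1),\quad \dyn(\vb^1\to\pv\ve^1) \tag{R9}
\end{align}
\end{definition}

This program is lean, its last rule being the one that is not present-centered. Its size is linear in that of $K$. Rules (R2) are a saturation in the style of Eiter and Gottlob (1995), applied to each time point separately.

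\begin{lemma}\label{lem:comp}
The total models of $P(K)$ correspond bijectively to the pairs of a trace $\bT$ over $\At$ and a guess $g$ for it. The model $\bT^g$ of such a pair restricts to $\bT$.

The models $\tup{\bH^+,\bT^g}$ of $P(K)$ correspond bijectively to the pairs of a trace $\bH\le\bT$ and a challenge for it. Here $\bH^+$ restricts to $\bH$, and it agrees with $\bT^g$ on the auxiliary atoms iff the challenge is empty. Moreover, $\xi^1\notin H^+_i$ iff $i$ lies in an episode of the challenge and bit $\xi$ of $x_i$ is $0$.
\end{lemma}

Say that $\bT$ \emph{qualifies} for a context $\Gamma$ if it is a model of $\Gamma$, and there is no model $\tup{\bH,\bT}$ of $\Gamma$ in which $\bH<\bT$ agrees with $\bT$ on $\At_\varphi$.

\begin{lemma}\label{lem:stab}
Let $\Gamma$ be any context.
\begin{enumerate}
\item[(a)] $\bT$ is a stable model of $\{\varphi\}\cup\Gamma$ iff it qualifies, it is a model of $\varphi$, and $\fB$ accepts no model $\tup{\bH,\bT}$ of $\Gamma$.
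\item[(b)] $\bT^g$ is a stable model of $P(K)\cup\Gamma$ iff $\bT$ qualifies and no model $\tup{\bH,\bT}$ of $\Gamma$ has a nonempty challenge.
\end{enumerate}
\end{lemma}

The second step is to design the checker. On finite traces, an episode can simply be an accepting run of $\fB$. On infinite traces this fails, because an episode cannot verify that it visits $\Acc$ infinitely often. Instead, the guess will certify that $\fB$ rejects, in such a way that any error in the certificate shows within a finite interval.

Identify the states of $\fB$ with $Q=\{0,\dots,N-1\}$, where $N=2^m$. A \emph{layered graph} has vertex set $Q\times\mathbb N$, and its edges lead from a level $i$ to level $i+1$. A vertex is \emph{live} if some path from it visits states in $\Acc$ infinitely often. A \emph{schedule} is a sequence $0=\ell_0<\ell_1<\cdots$ with $\ell_{j+1}-\ell_j>N$. Its \emph{block} $j$ consists of the time points $\ell_j,\dots,\ell_{j+1}-1$. The \emph{flag} of a finite path is $1$ if some vertex after the first has its state in $\Acc$, and $0$ otherwise. We write $p\xrightarrow{f}_j p'$ if a path with flag $f$ leads from $(p,\ell_j)$ to $(p',\ell_{j+1})$.

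\begin{definition}[Ranking]
A \emph{ranking} of a layered graph consists of a schedule and tables $\rho_j:Q\to\{0,\dots,N+1\}$ for $j\in\mathbb N$ such that
\begin{equation}\label{eq:rank}
p\xrightarrow{f}_j p'\ \text{ and }\ \rho_j(p)\le N\quad\text{imply}\quad\rho_{j+1}(p')+f\le\rho_j(p).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:rank}
In every ranking, $\rho_j(p)=N+1$ whenever $(p,\ell_j)$ is live. Every layered graph has a ranking in which the converse holds too.
\end{lemma}

A block is long enough to list its table at the rate of one entry per time point. A binary counter supplies the addresses, much as in \textsc{ExpSpace}-hardness proofs (e.g.\ Bozzelli and Pearce 2015).

\begin{definition}[Checker of a formula]\label{def:K}
A guess of $K_\varphi$ has vectors $g_i=(y_i,\mu_i,c_i,r_i)$, consisting of a state of $\fA$, a bit and two numbers, such that:
\begin{enumerate}
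\item[(G1)] $0,y_0,y_1,\dots$ is a run of $\fA$ on $\bT$, and it is accepting if $\lambda$ is finite.
\item[(G2)] All $\mu_i$ have the same value $\mu$, which is $1$ if $\lambda$ is finite. If $\mu=1$, then $c_i=N$ and $r_i=0$ throughout.
\item[(G3)] If $\mu=0$, then $c_0=0$ and $r_0\le N$. Moreover, $r_i\le N+1$ throughout, $c_{i+1}=c_i+1$ if $c_i<N$, and $c_{i+1}\in\{0,N\}$ otherwise.
\end{enumerate}
A guess for an infinite trace is \emph{proper} if its run is accepting and $c_i=0$ infinitely often. These zeros then form a schedule, and we put $\rho_j(p)=r_{\ell_j+p}$. There are four kinds of episodes:
\begin{enumerate}
\item[(E0)] $\mu=1$, $J$ contains all time points, and $x$ records a run of $\fB$ on $\tup{\bH,\bT}$, which is accepting if $\lambda$ is finite.
\item[(E1)] $J$ is infinite and $c_i\ne0$ for all $i\in J$.
\item[(E2)] $J$ is infinite and no $y_i$ with $i\in J$ lies in the set $\Acc$ of $\fA$.
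\item[(E3)] $J=\{\ell_j,\dots,\ell_{j+1}+N\}$, and $x$ records a path of $\fB$ that reads $\tup{\bH,\bT}$ along block $j$. It leads from some $p$ to some $p'$ with flag $f$, where $\rho_j(p)\le N$ and $\rho_{j+1}(p')+f>\rho_j(p)$.
\end{enumerate}
\end{definition}

The appendix implements this with circuits of size $O(|\varphi|)$. Kind (E3) never occurs on finite traces, and its behavior on improper infinite guesses is irrelevant, since (E1) or (E2) refutes those anyway. The program of Theorem~\ref{thm:main} is $P_\varphi=P(K_\varphi)$.

The theorem leaves one backward rule, and on infinite traces it restricts the context and asserts no bijection. None of these limitations can be removed, even with programs of unbounded size.

\begin{proposition}\label{prop:lim}
The following hold at length $\omega$.
\begin{enumerate}
\item[(a)] No program for $\Diamond a$ whose rules are all present-centered is faithful for the empty context.
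\item[(b)] No program for $\square a\to b$ is faithful for all contexts consisting of a finite static context and the rule $\dyn(\pv b\to b)$.
\item[(c)] If a program $P$ for $\Diamond\square a\to\square a$ is faithful for all sets of facts $\nx^i a$, then infinitely many stable models of $P\cup\{\square a\}$ restrict to $\{a\}^\omega$.
\end{enumerate}
\end{proposition}

Item (b) raises the question of which formulas have a program that is faithful for all contexts.

\begin{definition}[Limit closure]
A formula $\varphi$ is \emph{limit closed} if the following holds for each infinite $\tup{\bH,\bT}$. If, for every $n$, some model $\tup{\bH^n,\bT}$ of $\varphi$ agrees with $\tup{\bH,\bT}$ at the first $n$ time points, then $\tup{\bH,\bT}$ is a model of $\varphi$.
\end{definition}

Since $\bT$ stays fixed, this is weaker than being a safety property. For instance, every negated formula is limit closed, including $\neg\neg\square\Diamond a$. Our example \eqref{eq:run} is not: take $\bT=\{a,b\}^\omega$, $\bH=\{a\}^\omega$ and $\bH^n=\{a\}^n\emptyset^\omega$.

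\begin{theorem}[Strong normal form]\label{thm:strong}
From any $\varphi$ one can compute in polynomial time a lean program $P'_\varphi$ with $O(|\varphi|)$ rules that satisfies item (i) of Theorem~\ref{thm:main} and is faithful at $\omega$ for the empty context. Moreover, the following are equivalent:
\begin{enumerate}
\item[(1)] some program for $\varphi$ is faithful at $\omega$ for all contexts;
\item[(2)] $\varphi$ is limit closed;
\item[(3)] $P'_\varphi$ is faithful at $\omega$ for all contexts.
\end{enumerate}
\end{theorem}

Thus $P'_\varphi$ achieves strong equivalence whenever any program does, and computing it requires no test of limit closure. The remaining formulas need only one eventuality, in analogy to the clausal normal form for LTL of Degtyarev et al.\ (2002).

\begin{theorem}[One fulfillment rule]\label{thm:one}
From any $\varphi$ one can compute in polynomial time a lean program $P''_\varphi$ with $O(|\varphi|)$ rules and an auxiliary atom $q$ such that $P''_\varphi\cup\{\square\Diamond q\}$ is bijectively faithful for all contexts at all lengths $\lambda\le\omega$.
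\end{theorem}

\section{Discussion and conclusions}

The rule format that Cabalar et al.\ (2018) introduced for finite traces captures the stable models of all TEL formulas on infinite traces as well, at linear cost. Fulfillment rules are needed only for replacing a formula in non-static contexts, and only if it is not limit closed. Even then one such rule suffices, whereas Tseitin-style reductions introduce them for each until and release subformula.

This also connects TEL with ordinary ASP. Stamp the initial rules of $P_\varphi$ with $0$ and its dynamic rules with each $k\ge1$, reading $\pv a$ as $a_{k-1}$. The result is a disjunctive program with at most three literals per rule, whose here-and-there models are just the infinite models of $P_\varphi$. Since equilibrium models of disjunctive programs are their stable models (Pearce 1997), its stable models are the infinite stable models of $\varphi$, up to auxiliary atoms. It is the grounding of a linear-size program with a single successor function, of the kind studied by Eiter and \v{S}imkus (2009).

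We make no claim of practical efficiency. The programs are small, but their infinite stable models consist of exponentially long blocks, and TEL satisfiability on infinite traces is \textsc{ExpSpace}-complete (Bozzelli and Pearce 2015). We leave open whether a polynomial-size program can always be bijectively faithful at $\omega$ for the empty context alone.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aguado, F., Cabalar, P., Di\'eguez, M., P\'erez, G., Schaub, T., Schuhmann, A., and Vidal, C. 2023. Linear-time temporal answer set programming. \emph{Theory and Practice of Logic Programming 23}(1), 2--56.

Bozzelli, L. and Pearce, D. 2015. On the complexity of temporal equilibrium logic. In \emph{Proc.\ LICS}, 645--656.

B\"uchi, J. R. 1962. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press.

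Cabalar, P. 2010. A normal form for linear temporal equilibrium logic. In \emph{Proc.\ JELIA}.

Cabalar, P. and Demri, S. 2011. Automata-based computation of temporal equilibrium models. In \emph{Proc.\ LOPSTR}.

Cabalar, P., Di\'eguez, M., Laferri\`ere, F., and Schaub, T. 2023. Past-present temporal programs over finite traces. arXiv:2307.12620.

Cabalar, P., Kaminski, R., Schaub, T., and Schuhmann, A. 2018. Temporal answer set programming on finite traces. \emph{Theory and Practice of Logic Programming 18}(3--4), 406--420. arXiv:1804.10227.

Degtyarev, A., Fisher, M., and Konev, B. 2002. A simplified clausal resolution procedure for propositional linear-time temporal logic. In \emph{Proc.\ TABLEAUX}.

Di\'eguez, M., Hahn, S., Schaub, T., and St\'ephan, I. 2026. Reducing arbitrary metric temporal formulas into logic programs under answer set semantics. arXiv:2605.30618.

Eiter, T. and Fink, M. 2003. Uniform equivalence of logic programs under the stable model semantics. In \emph{Proc.\ ICLP}.

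Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. \emph{Annals of Mathematics and Artificial Intelligence 15}, 289--323.

Eiter, T. and \v{S}imkus, M. 2009. Bidirectional answer set programs with function symbols. In \emph{Proc.\ IJCAI}.

Eiter, T. and Sold\`a, D. 2025. On temporal ASP with eager unfoldable operators. In \emph{Proc.\ IJCAI}.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. \emph{Journal of Methods of Logic in Computer Science 1}, 51--60.

Klarlund, N. 1991. Progress measures for complementation of $\omega$-automata with applications to temporal logic. In \emph{Proc.\ FOCS}.

Kupferman, O. and Vardi, M. Y. 2001. Weak alternating automata are not that weak. \emph{ACM Transactions on Computational Logic 2}(3), 408--429.

Pearce, D. 1997. A new logical characterisation of stable models and answer sets. In \emph{Proc.\ NMELP'96}, 57--70.

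Vardi, M. Y. and Wolper, P. 1994. Reasoning about infinite computations. \emph{Information and Computation 115}(1), 1--37.
\par\endgroup

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:aut}]
Let $\psi$ be a formula read in LTL, with $\R$ and $\Tr$ eliminated by classical duality. After reading time point $i$, the automaton for $\psi$ is in a state $(1,v_i,W_i)$. Here $v_i$ assigns a bit to each subformula, and $W_i$ is a set of until subformulas. The leading bit distinguishes these states from the initial one, in which $v_{-1}=0$ and $W_{-1}=\emptyset$. Transitions require that $v_i$ respects the letter and the Boolean connectives, that $v_0(\psi)=1$, and that for $i\ge0$
\begin{align*}
v_i(\pv\chi)&=v_{i-1}(\chi), & v_i(\chi\Si\theta)&=v_i(\theta)\vee\bigl(v_i(\chi)\wedge v_{i-1}(\chi\Si\theta)\bigr),\\
v_i(\nx\chi)&=v_{i+1}(\chi), & v_i(\chi\U\theta)&=v_i(\theta)\vee\bigl(v_i(\chi)\wedge v_{i+1}(\chi\U\theta)\bigr).
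\end{align*}
The second line is tested when time point $i+1$ is read, and $\Fin$ tests it with $v_{\lambda+1}=0$. To obtain $W_i$, take $W_{i-1}$ if it is nonempty and all until subformulas otherwise, and remove each $\chi\U\theta$ with $v_i(\chi\U\theta)=0$ or $v_i(\theta)=1$. The set $\Acc$ is given by $W_i=\emptyset$. All these tests take $O(|\psi|)$ gates.

On a model of $\psi$, the actual truth values give an accepting run. Conversely, in an accepting run each $v_i$ gives the actual truth values, by induction on subformulas. Only until needs an argument. If $\chi\U\theta$ holds at $i$, backward induction from its witness gives $v_i(\chi\U\theta)=1$. If it fails at $i$ but has value $1$, then $\theta$ fails and $\chi$ holds at $i$, and the same situation recurs at $i+1$. On a finite trace this contradicts $v_{\lambda+1}=0$. On an infinite one, the formula enters $W$ after the next visit to $\Acc$ and never leaves, contradicting acceptance. As the $v_i$ determine the $W_i$, the accepting run is unique. Taking $\psi=\varphi$ gives $\fA$.

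For $\fB$, let $a$ refer to $\bT$ and a copy $a^*$ to $\bH$. Let $\varphi^*$ be obtained by mapping $a$ to $a^*$, putting $(\chi\to\theta)^*=(\chi^*\to\theta^*)\wedge(\chi\to\theta)$, and commuting with all other connectives. By induction, $\varphi^*$ holds in LTL exactly where $\tup{\bH,\bT}$ satisfies $\varphi$. It has $O(|\varphi|)$ distinct subformulas. Now take $\psi=\varphi^*\wedge\Diamond\bigvee_{a\in\At_\varphi}(a\wedge\neg a^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
In a total model, (R2) makes $s$ and both atoms of each $v\in V$ true everywhere. By (R1), each $u\in U$ has exactly one value at each time point. By (R3)--(R5), $t_a$, $\vi$, $\vl$ and $\hat\gamma$ have their intended values. By (R6), so do the gates of $\alpha$, and the output is $1$. The model is thus determined by its restriction $\bT$ and a guess $g$. Conversely, the trace so determined satisfies all rules.

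Now let $\tup{\bH^+,\bT^g}$ be a model and let $\bH$ be the restriction of $\bH^+$ to $\At$. By (R1), $\bH^+$ and $\bT^g$ agree on the atoms for $U$. Call $i$ \emph{idle} if $s\in H_i^+$, and \emph{active} otherwise. At an idle point, $H^+_i$ contains all atoms for $V$ by (R2), and $H_i$ agrees with $T_i$ on $\At_\varphi$ by (R7). At an active point, each $v\in V$ has exactly one value by (R1) and (R2), and (R7) gives $h_a=[a\in H_i]$.

By (R9), $\vb^1\in H_0^+$, and $\ve^1\in H^+_\lambda$ if $\lambda$ is finite. Also, $\ve^1\in H_i^+$ iff $\vb^1\in H_{i+1}^+$ for $i<\lambda$. So the time points split into intervals such that $\vb^1$ holds exactly at their first points and $\ve^1$ exactly at their last points. An idle point has both atoms and forms an interval by itself. Every other interval $J$ consists of active points. On it, (R8) sets the $\hat\xi$ to $0$ at the first point and to the previous values of the $\xi$ afterwards. By (R6), the gates of $\beta$ are evaluated correctly and the output is $1$. Hence $J$, with the values of the $\xi$, is an episode. These episodes form a challenge for $\bH$, and together with $\bH$ they determine $\bH^+$.

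Conversely, take $\bH$ and a challenge. Extend $\bH$ by the atoms for $U$ in $\bT^g$. Outside the episodes, add $s$ and all atoms for $V$. Inside them, add for each $v\in V$ only the atom of its intended value. Rules with an empty head hold by persistence, and rules over $U$ hold as in $\bT^g$. Rules (R9) hold because the episodes and the remaining single points partition the time points. The other rules hold inside episodes by the choice of values. Outside, their heads are true, except possibly in the last rule of (R7), which holds because $H_i$ and $T_i$ agree on $\At_\varphi$ there. The remaining claims can be read off this description of $\bH^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\bT$ be a model of $\varphi$ and $\Gamma$. A smaller model of $\Gamma$ that agrees with $\bT$ on $\At_\varphi$ always satisfies $\varphi$. One that differs on $\At_\varphi$ satisfies $\varphi$ iff $\fB$ accepts it. This gives (a).

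By Lemma~\ref{lem:comp}, a model of $P(K)\cup\Gamma$ strictly below $\bT^g$ amounts to a model $\tup{\bH,\bT}$ of $\Gamma$ with either a nonempty challenge, or the empty challenge and $\bH<\bT$. The empty set is a challenge iff $\bH$ agrees with $\bT$ on $\At_\varphi$. This gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Suppose $\rho_j(p)\le N$ and follow an infinite path from $(p,\ell_j)$. By \eqref{eq:rank}, its ranks at the levels $\ell_k$ never increase, and they drop across each block with flag $1$. So the path visits $\Acc$ only finitely often.

For the second claim, color each pair $i<i'$ by the set of triples $(p,f,p')$ such that a path with flag $f$ leads from $(p,i)$ to $(p',i')$. There are finitely many colors. By Ramsey's theorem, some infinite set has all its pairs colored alike. Choose $\ell_1,\ell_2,\dots$ from it, far enough apart to form a schedule with $\ell_0=0$. The relations $\xrightarrow{f}_j$ are then the same for all $j\ge1$.

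Let $\rho_j(p)$ be the minimum of $N+1$ and the supremum of $f_j+\dots+f_{k-1}$ over all chains
\[
p=p_j\xrightarrow{f_j}_j p_{j+1}\ \cdots\ \xrightarrow{f_{k-1}}_{k-1}p_k\qquad(k\ge j).
\]
Prefixing a step to a chain shows \eqref{eq:rank}. If $\rho_j(p)=N+1$, some chain from $p$ has flag $1$ at $N$ indices $1\le k_1<\dots<k_N$. Two of the $N+1$ states $p_{k_1},\dots,p_{k_N},p_{k_N+1}$ coincide. The part of the chain between them starts with flag $1$ and uses only indices $\ge1$. It can therefore be repeated forever, and $(p,\ell_j)$ is live.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Circuits.} Conditions (G1)--(G3) only relate consecutive vectors and test the first and last one, which gives $\alpha$. For $\beta$, the vector $x_i$ has a register for the kind of the episode, which may not change after the first point.
\begin{itemize}
\item For (E0), $\beta$ requires $\mu=1$, $\vb=[i=0]$ and $\ve=[i=\lambda]$. It tests a transition of $\fB$ on a state register, and membership in $\Fin$ when $\ve=1$.
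\item For (E1) and (E2), it tests the stated condition and requires $\ve=0$.
\item For (E3), it requires $c_i=0$ at the first point, and switches from a first to a second phase at the next point with $c_i=0$. It requires $\ve=1$ exactly when $c_i=N$ in the second phase. Four constant registers hold states $p,p'$ and numbers $n,n'$. In the first phase, $\beta$ follows transitions of $\fB$ starting from $p$, accumulates the flag $f$, and requires $r_i=n$ when $c_i=p$. At the switch, it requires that the state reached is $p'$, that $n\le N$, and that $n'+f>n$. In the second phase, it requires $r_i=n'$ when $c_i=p'$.
\end{itemize}
For a proper guess, the counter takes each value in $Q$ exactly once per phase. Hence $n=\rho_j(p)$ and $n'=\rho_{j+1}(p')$, and we obtain exactly the episodes (E3). The circuits use constantly many registers of $O(|\varphi|)$ bits, comparisons, increments and copies of the circuits of Lemma~\ref{lem:aut}. So $K_\varphi$ and $P_\varphi$ have size $O(|\varphi|)$ and are computable in polynomial time.

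\emph{Finite traces.} By (G1), (G2) and Lemma~\ref{lem:aut}, a finite $\bT$ has exactly one guess if it is a model of $\varphi$, and none otherwise. There is no infinite interval and the counter is never $0$, so all episodes are of kind (E0). Thus $\bH$ has a nonempty challenge iff $\fB$ accepts $\tup{\bH,\bT}$. Lemma~\ref{lem:stab} now gives bijective faithfulness for every context. By Lemma~\ref{lem:comp}, $\tup{\bH,\bT}$ extends to a model of $P_\varphi$ iff $\bT$ is a model of $\varphi$ and either $\bH$ agrees with $\bT$ on $\At_\varphi$ or $\fB$ accepts. By persistence, this says that $\tup{\bH,\bT}$ is a model of $\varphi$.

\emph{Infinite traces.} Let $\Gamma$ be static and $\bT$ infinite. By Lemma~\ref{lem:stab}, we may assume that $\bT$ qualifies. Each member of $\Gamma$ demands a static formula at a fixed set of time points. The truth of a static formula at $i$ depends only on $H_i$ and $\bT$. Hence there are families $C_i$ of subsets of $T_i$, with $T_i\in C_i$, such that
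\[
\tup{\bH,\bT}\text{ is a model of }\Gamma\quad\text{iff}\quad H_i\in C_i\text{ for all }i .
\]
Let $G$ be the layered graph with an edge from $(q,i)$ to $(q',i+1)$ whenever $\fB$ can move from $q$ to $q'$ on $\tup{H,T_i}$ for some $H\in C_i$. Then $(0,0)$ is live iff $\fB$ accepts some model $\tup{\bH,\bT}$ of $\Gamma$.

If a guess $g$ is not proper, an episode (E1) or (E2) gives a nonempty challenge for $\bH=\bT$, so $\bT^g$ is not stable. If $g$ is proper, then $\mu=0$ and all episodes are of kind (E3). Such an episode for a model of $\Gamma$ exhibits a violation of \eqref{eq:rank} in $G$. Conversely, given a violation in block $j$, choose $H_i\in C_i$ along the violating path for $i$ in that block, and $H_i=T_i$ elsewhere. This is a model of $\Gamma$ with a challenge consisting of one episode. By Lemma~\ref{lem:stab}(b), $\bT^g$ is therefore stable iff $g$ is proper and its tables form a ranking of $G$.

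Proper guesses exist only if $\bT$ is a model of $\varphi$. In that case they realize exactly the schedules and tables with $\rho_0(0)\le N$. By Lemma~\ref{lem:rank}, $G$ has a ranking with $\rho_0(0)\le N$ iff $(0,0)$ is not live. So some $\bT^g$ is stable iff $\bT$ is a model of $\varphi$ and $\fB$ accepts no model $\tup{\bH,\bT}$ of $\Gamma$. Lemma~\ref{lem:stab}(a) completes the proof.
\end{proof}

The next two proofs use \emph{compactness} in the following form. Every sequence of infinite HT-traces has a subsequence in which the membership of each atom at each time point is eventually constant. If all its members are models of a program, so is the limit, because each rule instance inspects finitely many atoms at no more than two time points.

\begin{proof}[Proof of Proposition~\ref{prop:lim}]
(a) Suppose $P$ is such a program. For each $n$, it has a stable model $\bT^n$ that restricts to $\emptyset^n\{a\}\emptyset^\omega$. A subsequence converges to a total model $\bT$ of $P$ without $a$. This model is not stable, so $P$ has a model $\tup{\bH,\bT}$ with $\bH<\bT$. Let $i$ be the first point of difference, and choose $\bT^n$ agreeing with $\bT$ up to and including $i$. Let $\bH'$ be $\bT^n$ with its state at $i$ replaced by $H_i$. Up to $i$, the rules hold in $\tup{\bH',\bT^n}$ as they do in $\tup{\bH,\bT}$. After $i$, a true body is true in $\bT^n$ by persistence, and the head has the same value as in $\bT^n$. So $\tup{\bH',\bT^n}$ is a model of $P$, contradicting the stability of $\bT^n$.

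(b) Let $\Delta=\{\square(b\to a),\ \dyn(\pv b\to b)\}$, and put $\Gamma_n=\Delta\cup\{\nx^ia\mid i<n\}$ and $\Gamma_\omega=\Delta\cup\{\square a\}$. The trace $\bT=\{a,b\}^\omega$ is stable for \eqref{eq:run} with $\Gamma_\omega$. It is not stable with $\Gamma_n$, as $\{a\}^n\emptyset^\omega$ shows. If $P$ is faithful for these contexts, some trace $\bY$ of auxiliary atoms makes $\bT\cup\bY$ stable for $P\cup\Gamma_\omega$. For each $n$, there is a model of $P\cup\Gamma_n$ strictly below $\bT\cup\bY$. If it contained $b$ at $0$, it would contain $a$ and $b$ everywhere by $\Delta$. It would then satisfy $\Gamma_\omega$, which is impossible. So all these models omit $b$ at $0$. By compactness, they have a limit that satisfies $P\cup\Delta$, contains $a$ everywhere and omits $b$ at $0$. This contradicts the stability of $\bT\cup\bY$.

(c) Let $\bT=\{a\}^\omega$ and $\Gamma_S=\{\nx^ia\mid i\in S\}$ for $S\subseteq\mathbb N$. A trace $\bH<\bT$ gives a model of $\Diamond\square a\to\square a$ iff it omits $a$ infinitely often. So $\bT$ is stable for this formula with $\Gamma_S$ iff $S$ is cofinite.

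For each total model $\bT\cup\bY$ of $P$, let $\mathcal S_\bY$ be the set of all $S$ for which it is stable for $P\cup\Gamma_S$. Fix an atom $z$ and a time point $i$ at which it holds in $\bT\cup\bY$. By compactness, those $S$ for which $P\cup\Gamma_S$ has a model below $\bT\cup\bY$ omitting $z$ at $i$ form a closed subset of the Cantor space $2^{\mathbb N}$. The complement of $\mathcal S_\bY$ is the union of these countably many closed sets, so $\mathcal S_\bY$ is a $G_\delta$ set.

By faithfulness, the union of all $\mathcal S_\bY$ is the set of cofinite sets. This set is countable and dense, so by Baire's theorem it is not $G_\delta$. As finite unions of $G_\delta$ sets are $G_\delta$, infinitely many $\mathcal S_\bY$ are nonempty. Each of them contains $\mathbb N$, because adding true facts preserves stability. Finally, $\Gamma_{\mathbb N}$ has the same infinite models as $\square a$.
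\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
\emph{Construction.} We modify $K_\varphi$. Each $g_i$ gets a further bit $e_i$, which is $0$ if $\mu=1$. In (G3), the condition $r_0\le N$ is replaced by $e_0=1$. A proper guess then also lists sets $D_j=\{p\in Q\mid e_{\ell_j+p}=1\}$, with $0\in D_0$. We keep (E0)--(E2) and replace (E3) by three kinds:
\begin{enumerate}
\item[(E3$'$)] As (E3), except that the path reads letters $\tup{H'_i,T_i}$, where the $H'_i\subseteq T_i\cap\At_\varphi$ are arbitrary sets recorded in $x_i$.
\item[(E4)] $J$ is as in (E3), and $x$ records a path of $\fB$ that reads $\tup{\bT,\bT}$ along block $j$, from a state in $D_j$ to a state outside $D_{j+1}$.
\item[(E5)] $J=\{\ell_j,\ell_j+1,\dots\}$, and $x$ records a path of $\fB$ that reads $\tup{\bH,\bT}$ along $J$. Its states $p_k$ at the levels $\ell_k$ satisfy $p_j\in D_j$ and $\rho_k(p_k)=N+1$ for all $k\ge j$. Moreover, $\bH$ differs from $\bT$ on $\At_\varphi$ within block $j$.
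\end{enumerate}
The first two are implemented like (E3). For (E5), $\beta$ requires $c_i=0$ at the first point and $\ve=0$ throughout, and follows transitions of $\fB$. Whenever $c_i=0$, it copies the source state of the current transition into a register $p$. When $c_i=p$, it requires $r_i=N+1$, and in the first block also $e_i=1$. A further bit records whether $H_i$ and $T_i$ have differed in the first block, and must be set when the second block begins. The size remains $O(|\varphi|)$. Let $P'_\varphi$ be the program of this checker. All new episodes start with $c_i=0$, so the proof of item (i) is unchanged.

Now let $\Gamma$ be any context and $\bT$ an infinite trace that qualifies. Let $G$ be the layered graph from the proof of Theorem~\ref{thm:main}, with $C_i$ the family of all subsets of $T_i$.

\emph{If $\bT^g$ is stable for $P'_\varphi\cup\Gamma$, then $\bT$ is stable for $\{\varphi\}\cup\Gamma$.} There is no episode for $\bH=\bT$. Hence $g$ is proper and $\bT$ is a model of $\varphi$. By the absence of (E3$'$), the tables form a ranking of $G$. By the absence of (E4) and induction on $j$, the set $D_j$ contains every state that $\fB$ can reach on the first $\ell_j$ letters of $\tup{\bT,\bT}$.

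Suppose that $\fB$ has an accepting run on a model $\tup{\bH,\bT}$ of $\Gamma$. Let $j$ be the first block in which $\bH$ differs from $\bT$ on $\At_\varphi$. The state of the run at level $\ell_j$ lies in $D_j$. All vertices of the run are live, so by Lemma~\ref{lem:rank} its ranks are $N+1$. Its suffix from $\ell_j$ is thus an episode (E5), and forms a challenge for $\bH$. This contradicts stability. The claim follows by Lemma~\ref{lem:stab}(a).

\emph{If $\bT$ is stable for $\{\varphi\}\cup\Gamma$, and $\Gamma$ is empty or $\varphi$ is limit closed, then some $\bT^g$ is stable.} By Lemma~\ref{lem:rank}, take a ranking of $G$ in which exactly the live vertices have rank $N+1$. Let $D_j$ be exactly the set of states reachable on the first $\ell_j$ letters of $\tup{\bT,\bT}$. With the accepting run of $\fA$, this gives a proper guess $g$ all of whose episodes are of kind (E5).

Suppose that a model $\tup{\bH,\bT}$ of $\Gamma$ has a nonempty challenge. Any two infinite intervals meet, so the challenge is a single episode, starting at some $\ell_j$. Before $\ell_j$, the traces $\bH$ and $\bT$ agree on $\At_\varphi$. By the choice of $D_j$, the path of the episode therefore extends backwards to a run on $\tup{\bH,\bT}$. For each $k\ge j$, the vertex of this run at level $\ell_k$ is live. So $\fB$ accepts some $\tup{\bH^k,\bT}$ that agrees with $\tup{\bH,\bT}$ before $\ell_k$. If $\Gamma$ is empty, this already contradicts the stability of $\bT$. If $\varphi$ is limit closed, then $\tup{\bH,\bT}$ is a model of $\{\varphi\}\cup\Gamma$, and $\bH<\bT$ by (E5). This is again a contradiction. Hence $\bT^g$ is stable by Lemma~\ref{lem:stab}(b).

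These two claims give faithfulness for the empty context and (2)$\Rightarrow$(3). The implication (3)$\Rightarrow$(1) is trivial.

\emph{(1)$\Rightarrow$(2).} Take distinct atoms $w$ and $a'$, for $a\in\At_\varphi$, from $\At\setminus\At_\varphi$. Let $\Gamma$ consist of $\dyn(\pv w\to w)$, $\dyn(w\to\pv w)$ and, for each $a\in\At_\varphi$,
\[
\square(a'\vee\neg a'),\qquad\square(a'\to a),\qquad\square(a\wedge\neg a'\to w),\qquad\square(w\to a\vee\neg a).
\]
For infinite traces $\bH\le\bT$ over $\At_\varphi$, let $\bT[\bH]$ extend $\bT$ by $w$ everywhere and by $a'$ wherever $a$ holds in $\bH$. It is a total model of $\Gamma$. A model of $\Gamma$ below it keeps all atoms $a'$, and has $w$ everywhere or nowhere. In the first case it is total. In the second, its $\At_\varphi$-part must be $\bH$, and this does give a model of $\Gamma$. So if $\bT$ is a model of $\varphi$, then $\bT[\bH]$ is stable for $\{\varphi\}\cup\Gamma$ iff $\tup{\bH,\bT}$ is not a model of $\varphi$.

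Let $P$ be faithful for $\Gamma$, and suppose that $\tup{\bH,\bT}$ and the models $\tup{\bH^n,\bT}$ violate limit closure. We may assume that they are traces over $\At_\varphi$. By persistence, $\bT$ is a model of $\varphi$. So $\bT[\bH]\cup\bY$ is stable for $P\cup\Gamma$ for some trace $\bY$ of auxiliary atoms. As $P$ mentions neither $w$ nor any $a'$, each $\bT[\bH^n]\cup\bY$ is a total model of $P\cup\Gamma$. By faithfulness it is not stable, so there is a smaller model. That model cannot differ on auxiliary atoms alone, since the same change would refute the stability of $\bT[\bH]\cup\bY$. Hence $\tup{\bH^n\cup\bY^n,\bT\cup\bY}$ is a model of $P$ for some $\bY^n\le\bY$. By compactness, so is $\tup{\bH\cup\bY',\bT\cup\bY}$ for some $\bY'\le\bY$. Combined with the non-total model of $\Gamma$ below $\bT[\bH]$, this contradicts the stability of $\bT[\bH]\cup\bY$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
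Take the checker whose guesses consist only of the $y_i$, subject to (G1). Its episodes are (E0), without the condition on $\mu$, and (E2). Add a bit $\xi$ to $x_i$. In (E2) it is always $1$. In (E0) it is $1$ iff $i=\lambda$ or the state just reached lies in $\Acc$. Let $P''_\varphi$ be the program of this checker, and let $q=\xi^1$.

By Lemma~\ref{lem:comp}, adding $\square\Diamond q$ removes exactly those models whose challenge is an infinite, non-accepting run of $\fB$. So Lemma~\ref{lem:stab}(b) holds for $P''_\varphi\cup\{\square\Diamond q\}$ with these challenges excluded. If the guessed run of $\fA$ is not accepting, an episode (E2) refutes stability. An accepting run exists iff $\bT$ is a model of $\varphi$, and it is then unique. For this guess there is no episode (E2), so $\bH$ has a remaining nonempty challenge iff $\fB$ accepts $\tup{\bH,\bT}$. Lemma~\ref{lem:stab}(a) now gives the bijection for every context and every length.
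\end{proof}

\end{document}
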